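# Total weighted completion time on identical parallel machines: the optimum with O(1) extra machines, and the approximation threshold 1+Θ(1/m)

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the total weighted completion time of $n$ jobs on $m$ identical parallel machines, without release dates and with $m$ part of the input. Skutella and Woeginger proved that this problem has a polynomial time approximation scheme. We give a deterministic polynomial time algorithm that uses $m+C$ machines, for an absolute constant $C$, and whose schedule costs no more than an optimal schedule on $m$ machines. Without extra machines it yields the performance guarantee $1+O(1/m)$. This order is best possible: for some constant $c>0$, no polynomial time algorithm achieves $1+c/m$ on all instances unless P=NP.

**Key words:** scheduling theory, approximation algorithm, resource augmentation, discrepancy, hardness of approximation

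## 1 Introduction

**The problem.** An instance consists of $m$ identical machines and a set $J$ of $n$ jobs. Job $j$ has a positive integral processing time $p_j$ and a positive integral weight $w_j$. A schedule runs each job without interruption on one machine, and no machine runs two jobs at once. If $C_j$ is the completion time of $j$, the value of the schedule is $\sum_j w_jC_j$. Minimizing this value is the problem $\mathrm P\,||\sum w_jC_j$. We denote the optimum by $Z^*$.

**Complexity of the problem.** On one machine it is optimal to order the jobs by nonincreasing ratio $w_j/p_j$ (Smith 1956). When $m$ is part of the input, the problem is strongly NP-hard (Garey & Johnson 1979).

**Approximation algorithms.** An algorithm has *performance guarantee* $\alpha$ if its schedules have value at most $\alpha Z^*$. A *polynomial time approximation scheme* (PTAS) achieves $1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. We ask how fast the error can decrease with $m$ when the running time must be a single polynomial in the input size. We also ask how many additional machines remove the error entirely.

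**Known approximation results.** Sahni (1976) gave a fully polynomial scheme for each fixed $m$. List scheduling by ratios has performance guarantee $\frac12(1+\sqrt2)$ (Kawaguchi & Kyan 1986). The same number bounds the gap of the configuration LP (Chan, Muriel, & Simchi-Levi 1998) and of the relaxation of von Aspern, Schulz, & Vairo (2026). Skutella & Woeginger (2000) found a PTAS for arbitrary $m$. Afrati et al. (1999) allowed release dates, and Epstein & Levin (2014) gave efficient schemes for related machines. The time bounds of these three schemes are at least exponential in $1/\varepsilon$, so they are not polynomial for $\varepsilon=1/m$.

The closest earlier result is due to Chen, Tao, & Verschae (2022). They minimize sums of powers of machine loads, which covers our problem when *all ratios are equal*. They obtain a scheme with running time $2^{\tilde O(\sqrt{1/\varepsilon})}+n^{O(1)}$, and polynomial running time when $m=\Omega(\varepsilon^{-1}\log^2(1/\varepsilon))$. For equal ratios this gives the guarantee $1+O(\log^2m/m)$.

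**Contribution of this paper.** We prove three results for arbitrary processing times and weights.

1. A schedule on $m+O(1)$ machines of value at most $Z^*$ can be found in deterministic polynomial time (Theorem 4.4).
2. On $m$ machines, the performance guarantee $1+O(1/m)$ can be achieved in deterministic polynomial time (Corollary 4.5).
3. Unless P=NP, the guarantee $1+c/m$ cannot be achieved in polynomial time, for some constant $c>0$ (Theorem 5.5).

The second result contains the theorem of Skutella and Woeginger. For $m$ above a constant times $1/\varepsilon$ it gives a $(1+\varepsilon)$-approximation in time independent of $\varepsilon$, and for smaller $m$ Sahni's scheme applies. Our constants are large and have not been optimized. The lower bound uses instances with growing $m$ and with exponentially large numbers written in binary.

The first result is in the spirit of the additive guarantees for bin packing by Karmarkar & Karp (1982), but its additive term is constant. We draw a fractional schedule in a two-dimensional Gantt chart (Eastman, Even, & Isaacs 1964; Goemans & Williamson 2000). After local improvement, its breakpoints lie close to one monotone curve. We round this schedule by the method of Beck & Fiala (1981), and show that the loss is at most a constant times the area under the curve. An additional machine gains a constant fraction of the same area. The lower bound encodes labels by progression-free sets, as Chen, Tao, & Verschae do, and spreads the clauses of a formula over many scales of the ratio.

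**Organization of the paper.** Section 2 collects two tools. Section 3 develops the rounding procedure, and Section 4 builds the algorithm from it. Section 5 proves the lower bound.

## 2 Preliminaries

All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. We assume $n>m$, since otherwise each job gets its own machine. The *waiting cost* of a schedule is $\sum_jw_j(C_j-p_j)$. It differs from the value by a term that does not depend on the schedule or on the number of machines. Its optimum on $m$ machines is denoted by $V^*$.

Let $\phi_j\in L^2(\mathbb R_+)$ equal $p_j$ on $[0,w_j/p_j]$ and $0$ elsewhere, and put $\phi(S)=\sum_{j\in S}\phi_j$. Then $\langle\phi_j,\phi_k\rangle=\min\{p_jw_k,p_kw_j\}$. A machine that runs the set $S$ in Smith's order therefore contributes the value

$$c(S)=\tfrac12\|\phi(S)\|^2+\tfrac12\sum_{j\in S}w_jp_j. \tag{1}$$

**Lemma 2.1.** *A schedule of value $Z$ on $i\ge2$ machines can be turned in polynomial time into a schedule of value at most $(1+2/i)Z$ on $i-1$ machines.*

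*Proof.* By (1), $c(S\cup S')\le2c(S)+2c(S')$. Merge the two machines that contribute least. □

The next lemma is a standard variant of the theorem of Beck & Fiala.

**Lemma 2.2.** *Let $x\ge0$ be a rational vector whose coordinates are partitioned into groups, each with sum $1$. Let $\Phi$ be a rational affine function, and let $U$ be a rational matrix whose columns have $\ell_1$-norm at most $\Delta$. In polynomial time one can find a $0/1$ vector $\hat x$ with one $1$ in each group such that $\Phi(\hat x)\le\Phi(x)$ and $\|U\hat x-Ux\|_\infty\le2\Delta$.*

*Proof.* Let $F\neq\emptyset$ be the set of fractional coordinates. At most $|F|/2$ groups meet $F$, and fewer than $|F|/2$ rows have $\ell_1$-norm above $2\Delta$ on $F$. Hence some nonzero direction supported on $F$ preserves all these groups and rows. Choose its sign so that $\Phi$ does not increase, move until another coordinate becomes integral, and repeat. A row changes only after its norm on $F$ has dropped to $2\Delta$ or less, so its total change is at most $2\Delta$. □

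## 3 Rounding a monotone fractional schedule

An *$N$-fold schedule* runs $N$ copies of every job without idle time on some number of machines. The order on a machine is arbitrary, and copies of one job may share a machine. The *width* $\bar m$ is the number of machines divided by $N$. The *cost* $V$ is the waiting cost divided by $N$.

A machine with $r$ copies has $r+1$ *breakpoints*, located before, between and after the copies. For a breakpoint $z$, let $t(z)$ be the processing time before $z$ and $W(z)$ the weight after $z$ on its machine. We call $z$ *inner* if both are positive. For an integer $M\ge4$, the schedule is *$M$-monotone* if no two breakpoints satisfy

$$t(z')<\Big(1-\frac1M\Big)t(z)\quad\text{and}\quad W(z')<\Big(1-\frac1M\Big)W(z). \tag{2}$$

Throughout this section we are given an $M$-monotone $N$-fold schedule of width $\bar m\le M$ that has an inner breakpoint. Processing times are integral, and weights may be rational. By (2), no machine is empty.

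### 3.1 Zones and cells

Let $f(y)$ be the largest $W(z)$ over inner breakpoints with $t(z)\ge y$, and let $f(y)=0$ if there are none. Put $\tau_0=1$. As long as $f(\tau_{k-1})>0$, put $\omega_k=f(\tau_{k-1})$ and let $\tau_k$ be the least power of two with $f(\tau_k)\le\omega_k/2$. Let $q$ be the last index, and put $\omega_{q+1}=0$. Thus

$$\tau_k\ge2\tau_{k-1},\qquad \omega_{k+1}\le\omega_k/2\qquad(1\le k\le q).$$

For $1\le k\le q$, *zone $k$* consists of the inner breakpoints with $\tau_{k-1}\le t<\tau_k$. They all have $W\le\omega_k$. Zone $0$ consists of the breakpoints with $t=0$, and zone $q+1$ of those with $W=0$. The *area* of the schedule is

$$A=\sum_{k=1}^q\tau_k\omega_k .$$

A copy that starts in zone $a$ and ends in zone $b$ *crosses* the indices $k$ with $a\le k<b$. The next lemma shows that all copies of a job cross nearly the same indices.

**Lemma 3.1.** *For $1\le k\le q$ the following hold.*

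*(a) Zone $k$ contains a breakpoint $z_k$ with $t(z_k)\ge\tau_k/2$ and $W(z_k)>\omega_k/2$.*

*(b) Every breakpoint has $t>\tau_k/4$ or $W>\omega_k/4$.*

*Moreover, every copy of job $j$ crosses all indices in $B_j=\{1\le k\le q:\tau_k\le p_j,\ \omega_k\le w_j\}$ and at most nine others.*

*Proof.* Part (a) follows from $f(\tau_k/2)>\omega_k/2\ge f(\tau_k)$. A breakpoint violating (b) would satisfy (2) together with $z=z_k$.

Consider a copy of $j$ from $(t,W+w_j)$ in zone $a$ to $(t+p_j,W)$ in zone $b$. If $k\in B_j$, then $t+p_j\ge\tau_k$ gives $b>k$, and $W+w_j>\omega_{k+1}$ gives $a\le k$.

Conversely, let $a+5\le k\le b-5$. Then $t<\tau_a\le\tau_{k-3}/4$ and $W\le\omega_b\le\omega_{k+3}/4$. Part (b), applied to the start with index $k-3$ and to the end with index $k+3$, gives $W+w_j>2\omega_k$ and $t+p_j>2\tau_k$. Hence $k\in B_j$. □

We now subdivide each zone $k\in\{1,\dots,q\}$. For a breakpoint in it, put $u=\frac12(t/\tau_k+1-W/\omega_k)\in(0,1)$. This coordinate increases strictly along a machine. Two breakpoints of the zone satisfy

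$$\max\Big\{\frac{|t-t'|}{\tau_k},\frac{|W-W'|}{\omega_k}\Big\}\le2|u-u'|+\frac1M. \tag{3}$$

Indeed, the two signed quotients differ by $2(u-u')$. If they have the same sign, monotonicity makes one of them at most $1/M$ in absolute value.

Sort the breakpoints of the zone by $u$, together with $M$ *marks* at $1/M,2/M,\dots,1$. The *length* of a segment of this list is its number of marks divided by $M$. Its *degree* is the number of machines with a breakpoint in it, divided by $N$.

Put $K=10^6$. Scan the list, and close a segment as soon as the product of its length and degree reaches $K$. The closed segments are *cells*. So is the remainder, if it contains a breakpoint.

Number the cells of all zones consecutively by $1,\dots,s$. Zone $0$ is cell $0$, and zone $q+1$ is cell $s+1$. Cell numbers never decrease along a machine. Whenever we discuss a cell $a\in\{1,\dots,s\}$, the letter $k$ denotes its zone. Let $d_a$ be its degree, and put $\ell_a=1/(1+d_a)$.

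**Lemma 3.2.** *In each zone $\sum_a\ell_a\le2$, and every cell but the last has $d_a\ge K$. For two breakpoints in equal or consecutive cells $a,a'$ of one zone, the left side of (3) is at most $5K\max\{\ell_a,\ell_{a'}\}$.*

*Proof.* Lengths are at most $1$ and degrees at most $M$. A closed cell therefore has $d_a\ge K$, and $\ell_a$ is at most $1/K$ times its length. This gives the first sentence.

One scanning step raises the product by at most $1$, so every cell has length at most $(K+2)\ell_a$. On a segment, $u$ varies by at most its length plus $1/M$, and $1/M\le2\ell_a$. Now apply (3). □

Fix a reference breakpoint $(\hat t_a,\hat W_a)$ in each cell $1,\dots,s$, and put $\hat t_0=\hat W_0=\hat W_{s+1}=0$.

### 3.2 Selecting one copy of every job

A copy $e$ leads from a point $(t_e^-,W_e^-)$ in cell $a(e)$ to a point $(t_e^+,W_e^+)$ in cell $b(e)$. It is a *loop* if $a(e)=b(e)$. Otherwise it is an *arc*, which *leaves* $a(e)$ and *enters* $b(e)$.

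Give each copy a coefficient $x_e$. Let $\mathrm{out}_a$ and $\mathrm{in}_a$ be the sums of $x_e$ over the arcs leaving and entering $a$. Define further

$$
\begin{aligned}
X_a&=\sum_{a(e)\le a<b(e)}x_e &&(0\le a\le s),\\
\mu_a&=\sum_{b(e)=a}(t_e^+-\hat t_a)x_e-\sum_{a(e)=a}(t_e^--\hat t_a)x_e&&(1\le a\le s),\\
\kappa_a&=\sum_{a(e)=a}(W_e^--\hat W_a)x_e-\sum_{b(e)=a}(W_e^+-\hat W_a)x_e&&(1\le a\le s).
\end{aligned}
$$

With $\nu_a=\hat W_{a+1}(\hat t_a-\hat t_{a+1})$, let

$$\Phi=\sum_ew_et_e^-x_e+\sum_{a=1}^s\hat W_a\mu_a+\sum_{a=0}^{s-1}\nu_a(\bar m-X_a).$$

The last two sums will account for the first-order cost of rounding. For $x\equiv1/N$ we have $\mathrm{in}_a=\mathrm{out}_a=d_a$, $X_a=\bar m$, $\mu_a=\kappa_a=0$, and $\Phi=V$.

**Lemma 3.3.** *In polynomial time one can select one copy of each job so that $\Phi\le V$ and, for $1\le a\le s$,*

$$|\mathrm{in}_a-d_a|,\ |\mathrm{out}_a-d_a|\le40,\qquad |\mu_a|=O(\ell_a\tau_k),\qquad|\kappa_a|=O(\ell_a\omega_k),\qquad |X_a-\bar m|\le\frac{520}{\sqrt{\ell_a}}.$$

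*In addition, $|X_a-\bar m|\le40$ if $a=0$ or $a$ is the last cell of its zone.*

*Proof.* Apply Lemma 2.2 to $x\equiv1/N$, with one group per job and the following rows.

- The functions $\mathrm{in}_a$ and $\mathrm{out}_a$. They contribute at most $2$ to the norm of a column.
- The functions $\mu_a/(5K\ell_a\tau_k)$ and $\kappa_a/(5K\ell_a\omega_k)$. By Lemma 3.2 they contribute at most $4$.
- For $0\le k\le q$, the function $X_a$ for the last cell $a$ of zone $k$, minus the coefficients of all copies of all jobs $j$ with $k\in B_j$. The subtracted sum is unaffected by rounding. By Lemma 3.1 these rows contribute at most $9$.
- Let $\pi_a\in[0,2)$ be the sum of $\ell_{a'}$ over the earlier cells $a'$ of the same zone. For each zone, each $0\le r\le\log_4(8M)$, and each interval $I=[i4^{-r},(i+1)4^{-r})\subseteq[0,2)$ with integral $i$, take the row $2^{-r}\sum_{a:\pi_a\in I}(\mathrm{out}_a-\mathrm{in}_a)$. These rows contribute at most $4$.

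Every column has norm below $20$, so every row changes by at most $40$. This proves all claims except the general bound on $X_a$.

For that bound, choose $r$ with $4^{-r}\le\ell_a<4^{1-r}$, and choose a multiple $y$ of $4^{-r}$ in $(\pi_a,\pi_a+\ell_a]$. The cells of the zone with position in $[0,y)$ are exactly those up to $a$. The interval $[0,y)$ is a disjoint union of intervals $I$, at most three of each length $4^{-r'}$ with $r'\le r$. Since $X_{a}-X_{a-1}=\mathrm{out}_a-\mathrm{in}_a$, we obtain

$$|X_a-\bar m|\le40+3\cdot40\sum_{r'\le r}2^{r'}\le40+480/\sqrt{\ell_a}. \qquad\square$$

From now on we identify each job with its selected copy. We next balance the entering and leaving arcs. Put $\hat m=\lceil\bar m\rceil+41$, and do the following for every $a=0,\dots,s$.

- If $X_a<\hat m$, add $\hat m-X_a$ *null jobs* with $p=w=0$. They are arcs from $a$ to $a+1$ whose two endpoints both have coordinates $(\hat t_a,\hat W_{a+1})$.
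- If $X_a>\hat m$, take $X_a-\hat m$ of the selected arcs leaving $a$ and reassign their starting points to cell $a+1$, keeping their coordinates.

We call the result the *plan*, and evaluate $\mu_a$ and $\kappa_a$ on it with all coefficients equal to $1$. The *offset* of an endpoint $(t,W)$ assigned to cell $a$ is $\max\{|t-\hat t_a|/\tau_k,\ |W-\hat W_a|/\omega_k\}$.

Put $\lambda_a=1$ if $a$ is the first or last cell of its zone, and $\lambda_a=\max\{\ell_{a-1},\ell_a,\ell_{a+1}\}$ otherwise. In each zone $\sum_a\lambda_a\le8$.

**Lemma 3.4.** *The plan is well defined, and exactly $\hat m$ arcs leave cell $0$. For $1\le a\le s$:*

*(i) equally many arcs enter and leave $a$, and their number satisfies $r_a\ge1/(41\lambda_a)$;*

*(ii) $|\mu_a|=O(\sqrt{\lambda_a}\,\tau_k)$ and $|\kappa_a|=O(\sqrt{\lambda_a}\,\omega_k)$;*

*(iii) every endpoint in $a$ has offset $O(\lambda_a)$, and the offsets of the endpoints of arcs in $a$ have sum $O(1)$.*

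*Moreover,*

$$\sum_jw_jt_j^-+\sum_{a=1}^s\hat W_a\mu_a\le V+O(A). \tag{4}$$

*Proof.* In this proof $X_a$ and $\mathrm{out}_a$ refer to the selection before the modification. If $a=0$ or $a$ is last in its zone, then $\hat m-X_a\ge1$. So no starting point is moved to another zone. For a last cell,

$$\mathrm{out}_a+\hat m-X_a\ge\max\{1,d_a-39\}\ge(1+d_a)/41.$$

For any other cell, $d_a\ge K$ gives

$$\mathrm{out}_a+\hat m-X_a\ge1+d_a-520\sqrt{1+d_a}\ge(1+d_a)/41.$$

Thus enough arcs are available for reassignment, and at least $1/(41\ell_a)$ arcs leave $a$ in the plan. The operation for $a$ changes $X_a$ to $\hat m$ and affects no other $X_{a'}$. This proves (i).

Consecutive values of $X$ differ by at most $80$. Lemma 3.3 therefore gives

$$|X_{a-1}-\hat m|+|X_a-\hat m|=O(\lambda_a^{-1/2}).$$

So $O(\lambda_a^{-1/2})$ endpoints are added to or removed from cell $a$. Each has offset $O(\lambda_a)$. This follows from Lemma 3.2 and, at the border of a zone, from $\hat t_{a-1}\le\tau_k$ and $\hat W_{a+1}\le\omega_k$. The other endpoints have offset $O(\ell_a)$, and $O(1/\ell_a)$ of them belong to arcs. This proves (ii) and (iii).

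A null job from $a<s$ to $a+1$ adds $\nu_a$ to the left side of (4), and one from $s$ to $s+1$ adds nothing. Reassigning the start of $j$ from $a$ to $a+1$ adds

$$-\nu_a+(\hat W_a-\hat W_{a+1})(t_j^--\hat t_a)=-\nu_a+O(\lambda_a^2\tau_k\omega_k).$$

Hence the left side of (4) equals $\Phi+(\hat m-\bar m)\sum_a\nu_a+O(A)$, where $\Phi\le V$ is the value from Lemma 3.3. Finally, $|\nu_{a-1}|=O(\lambda_a\tau_k\omega_k)$, so $\sum_a|\nu_a|=O(A)$. □

### 3.3 Assembling the schedule

In every cell $a\in\{1,\dots,s\}$, match the entering arcs with the leaving arcs by a uniformly random bijection. Attach each loop at $a$ behind a uniformly random entering arc, with the loops in a fixed order. All choices are independent. The arcs leaving cell $0$ then begin $\hat m$ sequences that contain every job once. Each sequence is run on one machine without idle time.

Define $\sigma_0=0$ and

$$r_a\sigma_a=\sum_{j\text{ enters }a}(\sigma_{a(j)}+p_j)+\sum_{j\text{ loop at }a}p_j .$$

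By induction, an arc leaving $a$ has expected start time $\sigma_a$, and a loop at $a$ has expected start time at most $\sigma_a$. With the *delays* $\delta_j=\sigma_{a(j)}-t_j^-$, the expected waiting cost is therefore at most

$$\sum_jw_jt_j^-+\sum_jw_j\delta_j. \tag{5}$$

Since $t_j^+=t_j^-+p_j$, the recurrence is equivalent to

$$\sum_{j\text{ leaves }a}\delta_j-\sum_{j\text{ enters }a}\delta_j=\mu_a\qquad(1\le a\le s). \tag{6}$$

Let $y_a$ be the mean delay of the arcs leaving $a$, and put $y_{s+1}=0$. For every job write $\delta_j=y_{a(j)}-\alpha_j$. Arcs leaving cell $0$ have $t_j^-=0$, so $y_0=0$ and $\alpha_j=0$ for them. In general, $\alpha_j$ is $t_j^-$ minus the mean of $t^-$ over the arcs leaving $a(j)$. Thus (iii) gives

$$\sum_{j\text{ leaves }a}\alpha_j=0,\qquad\sum_{j\text{ leaves }a}\alpha_j^2=O(\lambda_a\tau_k^2),\qquad|\alpha_j|=O(\lambda_a\tau_k)\ \text{ if }a(j)=a. \tag{7}$$

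A machine may pass through very many cells, so we must show that the delays do not accumulate. The following estimate is a discrete form of the forward-backward martingale argument of Lyons & Zheng (1988).

**Lemma 3.5.** *Every cell $a$ in zone $k\in\{1,\dots,q\}$ has $|y_a|=O(\sqrt{\lambda_a}\,\tau_k)$. Furthermore, $\sum(y_{b(j)}-y_{a(j)})^2=O(\tau_k^2)$, where the sum is over all arcs that enter a cell of zone $k$.*

*Proof.* Fix a cell $c\in\{1,\dots,s\}$. Put $g_a=y_a$ for $a\le c$ and $g_a=0$ for $a>c$, and let

$$G_c^2=\sum_{\text{arcs }j}(g_{b(j)}-g_{a(j)})^2.$$

The arcs leaving $c$ show that $|y_c|\le G_c/\sqrt{r_c}$.

Equation (6) says that $\sum_{j\text{ enters }a}(y_a-y_{a(j)}+\alpha_j)=\mu_a$. Multiply by $g_a$ and sum over $a$. Over all arcs we have $\sum g_{b(j)}^2=\sum g_{a(j)}^2$ by (i), and $\sum\alpha_jg_{a(j)}=0$ by (7). Hence

$$\tfrac12G_c^2=\sum_{1\le a\le c}\mu_ay_a-\sum_{\text{arcs }j:\ a(j)\le c}\alpha_j(g_{b(j)}-g_{a(j)}).$$

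Let $G$ be the largest $G_c$ over the cells of zones $1,\dots,k$. The Cauchy–Schwarz inequality gives

$$\tfrac12G^2\le G\sum_a\frac{|\mu_a|}{\sqrt{r_a}}+G\Big(\sum_j\alpha_j^2\Big)^{1/2},$$

where the sums are over these cells and the arcs leaving them. By (i), (ii), (7), and the geometric growth of the $\tau_k$, both factors of $G$ on the right are $O(\tau_k)$. So $G=O(\tau_k)$. The first claim follows from (i), and the second by taking $c$ to be the last cell of zone $k$. □

**Theorem 3.6.** *There is an absolute integer constant $C_0\ge1$ with the following property. Suppose an $M$-monotone $N$-fold schedule with integral processing times has an inner breakpoint, width $\bar m\le M$, cost $V$ and area $A$. Then a schedule on $\lceil\bar m\rceil+41$ machines with waiting cost at most $V+C_0A$ can be computed deterministically, in time polynomial in $M$ and the size of the given schedule.*

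*Proof.* Put $\beta_j=W_j^--\hat W_{a(j)}$ and $\gamma_j=W_j^+-\hat W_{b(j)}$. Then

$$w_j=\hat W_{a(j)}-\hat W_{b(j)}+\beta_j-\gamma_j,$$

and $\gamma_j=0$ if $b(j)=s+1$. Using (6), the definition of $\kappa_a$, and $\delta_j=y_{a(j)}-\alpha_j$, we get

$$
\begin{aligned}
\sum_jw_j\delta_j=\sum_{a=1}^s\hat W_a\mu_a&+\sum_{a=1}^s\kappa_ay_a+\sum_{\text{arcs }j}\gamma_j(y_{b(j)}-y_{a(j)}+\alpha_j)\\
&-\sum_{\text{arcs }j}\beta_j\alpha_j-\sum_{\text{loops }j}w_j\alpha_j .
\end{aligned}
$$

We show that zone $k$ contributes $O(\tau_k\omega_k)$ to each of the last four sums.

- By (ii) and Lemma 3.5, $|\kappa_ay_a|=O(\lambda_a\tau_k\omega_k)$.
- By (iii), the arcs entering cells of the zone have $\sum\gamma_j^2=O(\omega_k^2)$. By (7) they have $\sum\alpha_j^2=O(\tau_k^2)$, since they leave cells of zones at most $k$. Apply Lemma 3.5 and Cauchy–Schwarz.
- The arcs leaving cells of the zone have $\sum\beta_j^2=O(\omega_k^2)$ and $\sum\alpha_j^2=O(\tau_k^2)$. Apply Cauchy–Schwarz again.
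- The loops at $a$ have total weight $\kappa_a-\sum_{j\text{ leaves }a}\beta_j+\sum_{j\text{ enters }a}\gamma_j=O(\omega_k)$. Each has $|\alpha_j|=O(\lambda_a\tau_k)$.

Together with (4) and (5), this bounds the expected waiting cost by $V+O(A)$.

To derandomize, go through the cells in increasing order. First fix the places of the loops one at a time, and then the pairs of the bijection one at a time. Under any such partial choice, the expected start times follow from a forward recursion like the one for $\sigma_a$. We can therefore always make a choice that does not increase the conditional expectation. □

## 4 The polynomial time algorithm

We now construct a monotone schedule whose cost lies below $V^*$ by at least $C_0A$. Put

$$C_1=200C_0,\quad M=m+2+2C_1,\quad h=\Big\lceil\log_2\Big(\sum_jp_j\cdot\sum_jw_j\Big)\Big\rceil,\quad n'=n+h(M+1),\quad\varepsilon=\frac1{4n'}.$$

### 4.1 The initial schedule

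We use a discretized configuration LP; compare Sviridenko & Wiese (2013). Let $b$ be the least integer with $2^{1-b}\le\varepsilon/(4n)$. Let $\mathcal T$ be the set of integers in $[0,2\sum_jp_j]$ with at most $b$ significant binary digits. This set has polynomial size.

Number the jobs in Smith's order, and form a network with nodes $(j,t)$ for $0\le j\le n$ and $t\in\mathcal T$. From $(j-1,t)$ there is an edge of cost $0$ to $(j,t)$. There is also a *$j$-edge* of cost $w_jt$ to $(j,t')$, where $t'$ is the least element of $\mathcal T$ with $t'\ge t+p_j$, if one exists.

Let $\Lambda$ be the least cost of a flow of value $m$ from $(0,0)$ to the nodes $(n,t)$ that puts one unit in total on the $j$-edges for every $j$. This is a linear program of polynomial size. Each machine of an optimal schedule defines a path on which times grow by a factor of at most $(1+\varepsilon/(4n))^n\le1+\varepsilon/2$. Hence $\Lambda\le(1+\varepsilon/2)V^*$. Also $\Lambda>0$, since $n>m$.

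Put $V_0=(1+\varepsilon/2)\Lambda$ and $\theta=\varepsilon\Lambda/(2n'^2)$. Then

$$(1-\varepsilon)V_0\le V^*,\qquad\theta\le2^h. \tag{8}$$

For each $i=1,\dots,h$, add $M+1$ *auxiliary jobs* of *kind $i$*, with processing time $2^i$ and weight $\theta2^{-i}$. They will keep the inner breakpoints away from the coordinate axes. The enlarged instance has $n'$ jobs, and all $N$-fold schedules in this section refer to it.

**Lemma 4.1.** *For some polynomially bounded $N_0$, an $N_0$-fold schedule of width at most $m+2$ and cost at most $V_0$ can be computed in polynomial time.*

*Proof.* Decompose an optimal flow into polynomially many paths with values $x_1,\dots,x_r$, and put $N_0=rn$. Run the jobs of path $i$ on each of $\lfloor N_0x_i\rfloor$ machines. At most $r$ copies of each original job are then missing. Give each missing copy its own machine, where it has no waiting cost.

On each of $N_0$ further machines, run one copy of every auxiliary job in Smith's order. Any two auxiliary jobs contribute at most $\theta$ to the waiting cost. The cost is thus at most $\Lambda+n'^2\theta=V_0$. □

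### 4.2 Two improvement steps

**Lemma 4.2.** *An $N$-fold schedule of width at most $M$ and cost at most $V_0$ can be made $M$-monotone without increasing its cost or width, in time polynomial in $N$ and the input size. The resulting schedule has an inner breakpoint.*

*Proof.* We use two moves. The first exchanges the tails of two machines at breakpoints $z,z'$. It lowers the waiting cost by $(t(z)-t(z'))(W(z)-W(z'))$. The second removes one copy and reinserts it anywhere. Perform moves as long as one of them saves more than $\xi=\theta/(16M^2)$. There are at most $NV_0/\xi$ moves, which is polynomial.

For each kind $i$ there are more auxiliary copies than machines, so two of them share a machine. In particular, there is an inner breakpoint. We claim that every inner breakpoint $(t,W)$ of the final schedule has $tW\ge\theta/16$.

By (8), $W\ge\theta2^{-h}$, so the claim holds if $2t>2^h$. Otherwise choose a kind $i$ with $2t\le2^i<4t$. Removing one of two copies of this kind that share a machine saves at least $\theta$. Reinserting it at the given breakpoint costs at most $\theta2^{-i}t+2^iW\le\theta/2+4tW$. Hence $\theta/2-4tW\le\xi\le\theta/4$, which proves the claim.

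If $z,z'$ satisfied (2), then $z$ would be inner and the two breakpoints would lie on different machines. Exchanging their tails would save more than $t(z)W(z)/M^2\ge\xi$, a contradiction. □

**Lemma 4.3.** *Given an $M$-monotone $N$-fold schedule of area $A$, one can add one machine and lower the cost by at least $A/(24N)$ in polynomial time.*

*Proof.* Choose a residue class modulo $4$ whose indices $k$ have $\sum\tau_k\omega_k\ge A/4$. Call the new empty machine *free*. Go through the breakpoints $z_k$ of Lemma 3.1(a) for this class in increasing order. Move the tail after $z_k$ to the end of the free machine, and declare the truncated machine free.

When $z_k$ is treated, all earlier cuts were made in zones at most $k-4$. So $z_k$ is not on the free machine, and its tail is unchanged. Inductively, all moves shift tails to earlier times, and the move at $z_{k'}$ shifts by at most $\tau_{k'}$.

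The current time of $z_k$ is therefore at least $\tau_k/2-\tau_k/15$, while the free machine has load at most $\tau_k/16$. The move saves at least $(\frac12-\frac1{15}-\frac1{16})\tau_k\omega_k/2\ge\tau_k\omega_k/6$ in waiting cost. Summing and dividing by $N$ proves the lemma. □

### 4.3 The main loop

The algorithm starts with the schedule of Lemma 4.1 and works in phases. A phase begins with an $N$-fold schedule of width at most $m+2+C_1$, where $N$ is a multiple of $N_0$. It repeats the following steps $C_1N$ times.

1. Make the schedule $M$-monotone by Lemma 4.2. Let $V$ be its cost and $A$ its area.
2. If $V+C_0A\le(1-\varepsilon)V_0$, apply Theorem 3.6, delete the auxiliary jobs, and stop.
3. Otherwise add a machine by Lemma 4.3.

During the phase the width stays at most $M$. If the phase ends without stopping, put $N/N_0$ copies of the initial schedule next to the current one. This gives a $2N$-fold schedule of width at most $m+2+C_1$, with which the next phase begins.

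**Theorem 4.4.** *There are an absolute constant $C$ and a deterministic polynomial time algorithm that, for every instance of $\mathrm P\,||\sum w_jC_j$ with $m$ machines, computes a schedule on $m+C$ machines of value at most $Z^*$.*

*Proof.* If the algorithm stops, its schedule uses at most $M+41=m+O(1)$ machines. By (8), its waiting cost is at most $V^*$, so its value is at most $Z^*$. It remains to bound the number of phases.

Let $G=V_0-V\ge0$ be the current *gain*. We claim that whenever the test in step 2 fails,

$$A\ge\max\{G,\varepsilon V_0\}/(2C_0). \tag{9}$$

Failure means $C_0A>G-\varepsilon V_0$, which gives (9) if $G\ge2\varepsilon V_0$. Otherwise $V>V_0/2$. A copy that starts in zone $k\ge1$ has waiting cost at most $\tau_k\omega_k\le A$, so $V\le n'A$. Hence $A>2\varepsilon V_0$, and (9) holds again.

Consider a complete phase that begins with gain $G$. The gain never decreases during the repetitions. By (9) and Lemma 4.3, it grows by at least

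$$\frac{C_1}{48C_0}\max\{G,\varepsilon V_0\}\ge4\max\{G,\varepsilon V_0\}.$$

Adding the copies of the initial schedule preserves at least half of the gain. After $i\ge1$ complete phases the gain is therefore at least $2^i\varepsilon V_0$. As it cannot exceed $V_0$, we have $2^i\le1/\varepsilon$. Thus $N\le N_0/\varepsilon$ throughout, and the running time is polynomial. □

**Corollary 4.5.** *There is a deterministic polynomial time algorithm for $\mathrm P\,||\sum w_jC_j$ with performance guarantee $1+O(1/m)$.*

*Proof.* Apply Lemma 2.1 to the schedule of Theorem 4.4 until $m$ machines remain. The value grows by a factor of at most $(1+2/m)^C=1+O(1/m)$. □

## 5 The matching lower bound

We construct instances whose ratios range over $\Theta(T)$ scales, where $T$ is the size of a formula. Each machine pays $\Theta(1)$ per scale, and each violated constraint of the formula costs an additional $\Omega(1)$ in total. The difficulty is to carry a whole truth assignment from one scale to the next. We store each truth value redundantly on many machines, and connect it to a single machine by repeated doubling. Notation in this section is independent of Sections 3 and 4.

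### 5.1 A system of equations

The PCP theorem (Arora et al. 1998) provides a constant $\gamma>0$ with the following property. It is NP-hard to distinguish satisfiable 3-SAT formulas from those in which every assignment violates at least a fraction $3\gamma$ of the clauses.

Following Schaefer (1978), replace a clause $l_1\vee l_2\vee l_3$ by the triples $(\bar l_1,a,b)$, $(l_2,b,c)$, $(\bar l_3,c,d)$ with new variables $a,b,c,d$. Each triple must contain exactly one true literal. This is possible precisely when the clause is true. We obtain $T\ge3$ constraints, each on three distinct variables. In a *yes-instance* all of them can be satisfied. In a *no-instance* every assignment violates at least $\gamma T$.

Put $h=8\lceil\log_2T\rceil$. Each unknown $x$ below has a *level* $s(x)\le h$ and takes values in $\{0,\dots,2^{s(x)}\}$. The unknowns and equations come in *stages* $t=1,\dots,T$.

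Stage $t$ has an unknown $x_{l,t}$ of level $h$ for every literal $l$. For every variable $v$ it has the equations

$$x_{v,t}+x_{\bar v,t}=2^h,\qquad x_{v,t}+x_{\bar v,t-1}=2^h\quad(\text{if }t>1). \tag{10}$$

For each of the three literals $l$ of constraint $t$, put $y_h=x_{l,t}$. For $0\le s<h$, add new unknowns $y_s,y_s',y_s''$ of level $s$ and the equations

$$y_s+y_s'=2^s,\qquad y_s+y_s''=2^s,\qquad y_s'+y_s''+y_{s+1}=2^{s+1}. \tag{11}$$

A last equation says that the three unknowns $y_0$ of the stage sum to $1$.

Let $s(E)$ be the least level in equation $E$. The *defect* of an assignment of values is $\sum_E2^{-s(E)/2}\,\mathrm{err}(E)$, where $\mathrm{err}(E)$ is the absolute difference of the two sides.

**Lemma 5.1.** *A yes-instance admits defect $0$. In a no-instance, every assignment of values has defect at least $\gamma T/8$.*

*Proof.* In a yes-instance, take $x_{l,t}=2^h$ and $y_s=2^s$ for true literals, and $0$ for false ones. Put $y_s'=y_s''=2^s-y_s$.

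In a no-instance, suppose that the defect is below $T/8$. Then the equations (10) have total error below $2^{h/2}T/8\le2^h/8$. Declare $v$ true if $x_{v,1}\ge2^{h-1}$. In every stage, $2^{-h}x_{l,t}$ is then above $3/8$ for true literals and below $5/8$ for false ones.

Let constraint $t$ be violated. Either the last equation of stage $t$ fails and contributes at least $1$, or some $y_0$ differs from the truth value of its literal. In the latter case

$$\tfrac38\le|2^{-h}y_h-y_0|\le\sum_{s<h}2^{-s-1}|y_{s+1}-2y_s|.$$

The term $|y_{s+1}-2y_s|$ is at most the total error of the three equations (11). So stage $t$ contributes at least $3/4$ in both cases, and the defect is at least $3\gamma T/4$. □

Every equation has at most three unknowns, and every unknown occurs in at most three equations. We can thus color the equations with seven colors so that equations sharing an unknown have different colors.

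Introduce $L=7(T+1)$ *stations*. Place each equation of stage $t$ at one of the stations $7t-6,\dots,7t$, according to its color. The *window* of an unknown of stage $t$ is $\{7t-6,\dots,7t+7\}$.

If an unknown $x$ occurs in no equation at some station of its window, add there the equation $x+x'=2^{s(x)}$. Here $x'$ is a new unknown of the same level whose window is this single station. Lemma 5.1 remains true. Now every unknown occurs in exactly one equation at each station of its window, and in no other equation.

### 5.2 The scheduling instance

**Pools and labels.** At station $i$ we partition all unknowns into *pools*. The unknowns of an equation $E$ at $i$ form an *active* pool, which gets the code length $B+\lceil s(E)/8\rceil$. An unknown $x$ whose window has distance $d\ge1$ from $i$ forms an *idle* pool by itself, with code length $B+\lceil s(x)/8\rceil+d$.

Each stage has $O(1)$ unknowns of each level below $h$, and $O(T)=O(2^{h/8})$ unknowns of level $h$. For a sufficiently large absolute constant $B$, Kraft's inequality therefore holds at every station. Assign to the pools of each station prefix-free binary words of these lengths. If pool $P$ has the word $b_1\cdots b_r$, put

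$$\pi_P=\sum_{k=1}^rb_k4^{-k},\qquad D_P=4^{-r}/100.$$

Write $D_{x,i}=D_P$ for the pool $P$ of $x$ at station $i$. The code lengths for $x$ at consecutive stations differ by at most $2$. Hence

$$\tfrac1{16}\le D_{x,i+1}/D_{x,i}\le16,\qquad D_{x,i}^2=\Theta(2^{-s(x)/2})\ \text{ for $i$ in the window of }x. \tag{12}$$

Number the unknowns of each pool by distinct values $\iota\in\{0,1,2\}$, and define the labels

$$\mathrm{in}_{x,i}=\pi_P+4\iota D_P,\qquad\mathrm{out}_{x,i}=2\pi_P+4\iota D_P .$$

Also put $\mathrm{out}_{x,0}=\mathrm{in}_{x,L+1}=0$.

Pool $P$ owns $\sum_{x\in P}2^{s(x)}$ *items*. In an idle pool they all have label $\pi_P$. In an active pool at station $i$ whose equation has right side $b$, there are $b$ *on-items* with label $\pi_P+(-1)^iD_P$. The others are *off-items* with label $\pi_P-(-1)^iD_P$. All labels have absolute value at most $1$.

**Jobs.** There are $m=\sum_x2^{s(x)}$ machines, and $2L+1$ *layers* of $m$ jobs each. Put $Q=10^3$, $\eta=10^{-6}$ and $g_k=(Q^k,Q^{-k})$. We describe a job by its vector $(p,w)$.

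- An item at station $i$ with label $\lambda$ is the job $(1+\eta\lambda)g_{2i}$ in layer $2i$.
- For $0\le i\le L$, each unknown $x$ has $2^{s(x)}$ *links* in layer $2i+1$, each equal to
$$-\eta\,\mathrm{out}_{x,i}\,g_{2i}+g_{2i+1}+\eta\,\mathrm{in}_{x,i+1}\,g_{2i+2}. \tag{13}$$

Both coordinates of a job in layer $k$ are within one percent of those of $g_k$. The instance has polynomial size and can be scaled to integers. We analyze it unscaled.

### 5.3 The analysis of the reduction

A schedule is *layered* if each machine runs one job of every layer, in the order of the layers and without idle time. For such an assignment this is Smith's order.

**Lemma 5.2.** *Some optimal schedule is layered.*

*Proof.* Let $\phi^0$ be the sum of the functions $\phi$ belonging to $g_1,\dots,g_{2L+1}$. By (1), we have to minimize the sum of $\|\phi(S)-\phi^0\|^2$ over the job sets $S$ of the machines. For vectors from layers $k$ and $k'$, the inner product of their functions is within three percent of $Q^{-|k-k'|}$.

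In each layer, move the surplus jobs to the machines that have no job of this layer. Consider a machine whose set changes from $S$ to $S'$, and suppose that it had $1+\delta_k$ jobs of layer $k$. Then $\Delta=\phi(S)-\phi(S')$ is a sum of $|\delta_k|$ equally signed terms from each layer $k$. Hence $\|\Delta\|^2\ge0.9\sum_k\delta_k^2$.

Every job $j$ satisfies $|\langle\phi_j,\phi(S')-\phi^0\rangle|\le0.06\frac{Q+1}{Q-1}\le0.1$. Since the $\delta_k$ are integers,

$$\|\phi(S)-\phi^0\|^2-\|\phi(S')-\phi^0\|^2\ge0.9\sum_k\delta_k^2-0.2\sum_k|\delta_k|\ge0. \qquad\square$$

Consider a machine of a layered schedule. Let $x_i$ be the unknown of its link in layer $2i+1$, and let $\lambda_i$ be the label of its item at station $i$. Its *mismatch* at station $i$ is

$$e_i=\mathrm{in}_{x_{i-1},i}+\lambda_i-\mathrm{out}_{x_i,i}.$$

Put $\rho=Q^{-2}$, and let $H$ be the sum of $\sum_{i,i'}\rho^{|i-i'|}e_ie_{i'}$ over all machines.

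**Lemma 5.3.** *A layered schedule has value $Z_0+\eta^2H/2$, where $Z_0$ does not depend on the schedule.*

*Proof.* For a sequence of arbitrary real vectors $(p_j,w_j)$, put $\Gamma=\sum_{j<k}p_jw_k+\frac12\sum_jp_jw_j$. Up to a constant, the value of a schedule is the sum of $\Gamma$ over the machines. Splitting one vector into consecutive summands changes $\Gamma$ by an amount that depends only on the summands. This amount is zero if they are all multiples of one vector.

Split each link as in (13), and then merge the consecutive multiples of each $g_{2i}$. The sequence of a machine becomes

$$g_1,\ (1+\eta e_1)g_2,\ g_3,\ \dots,\ (1+\eta e_L)g_{2L},\ g_{2L+1}.$$

Its $\Gamma$ is a fixed affine function of $e_1,\dots,e_L$ plus $\frac{\eta^2}2\sum_{i,i'}\rho^{|i-i'|}e_ie_{i'}$. For each $i$, the sum of $e_i$ over all machines does not depend on the schedule. □

Call station $i$ *regular* for a machine if $x_{i-1}=x_i$ and the item belongs to the pool of this unknown. Put $e^*_{x,i}=(-1)^iD_{x,i}$ in the window of $x$, and $e^*_{x,i}=0$ outside it. At a regular station $e_i=\pm e^*_{x_i,i}$, with the plus sign for an on-item and the minus sign for an off-item. At an irregular station,

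$$|e_i|\ge3\max\{D_{x_{i-1},i},D_{x_i,i}\}. \tag{14}$$

To see this, let $P,P',P''$ be the pools of $x_{i-1}$, of the item, and of $x_i$. If they coincide, then $x_{i-1}\ne x_i$, and so $|e_i|\ge4D_P-D_P$.

Otherwise let $k$ be the first position at which their words do not all agree. By prefix-freeness, all three words have length at least $k$. Then

$$|\pi_P+\pi_{P'}-2\pi_{P''}|\ge4^{-k}-2\sum_{k'>k}4^{-k'}=4^{-k}/3.$$

The remaining terms of $e_i$ amount to at most $9\cdot4^{-k}/100$ in absolute value, and (14) follows.

Define

$$H^*=\sum_x2^{s(x)}\sum_{i,i'}\rho^{|i-i'|}e^*_{x,i}e^*_{x,i'}.$$

**Lemma 5.4.** *In a yes-instance, some layered schedule has $H=H^*$. In a no-instance, every layered schedule has $H\ge H^*+\Omega(T)$.*

*Proof.* Suppose the equations have a solution. For every unknown $x$, let $2^{s(x)}$ machines run only links of $x$ and items from its pools. As many of them as the value of $x$ take on-items throughout its window, and the others take off-items. The equations say that this uses exactly the available items. This schedule has $H=H^*$.

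Now take any layered schedule. For a machine and $i\le i'$, put

$$R_{i,i'}=e_ie_{i'}-e^*_{x_i,i}\,e^*_{x_i,i'}.$$

For each $i$, the unknown $x$ equals $x_i$ on exactly $2^{s(x)}$ machines. Hence $H-H^*$ is the sum over all machines of

$$\sum_iR_{i,i}+2\sum_{i<i'}\rho^{i'-i}R_{i,i'}. \tag{15}$$

Call $u$ a *switch* if stations $u$ and $u+1$ are regular and $e_ue_{u+1}>0$. This means that the machine changes between on-items and off-items inside a window. Let $\alpha$ be the sum of $e_u^2$ over the irregular stations, and let $\beta$ be the sum of $e_ue_{u+1}$ over the switches. By (14), $\sum_iR_{i,i}\ge\frac89\alpha$. For $d=i'-i\ge1$ there are two cases.

*The interval $[i,i']$ contains an irregular station.* Let $\bar e$ be the largest $|e_u|$ at such a station. The first irregular station $u$ of the interval is adjacent to a link of $x_i$, so $D_{x_i,u}\le\bar e$. By (12), the numbers $|e_i|$, $|e^*_{x_i,i}|$ and $|e^*_{x_i,i'}|$ are at most $16^d\bar e$. The last irregular station gives the same bound for $|e_{i'}|$. Thus $|R_{i,i'}|\le2\cdot256^d\bar e^2$.

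*All stations of $[i,i']$ are regular.* Then $R_{i,i'}=0$ unless there is a switch $u$ with $i\le u<i'$. If there is one, (12) gives $|R_{i,i'}|\le2\cdot16^de_ue_{u+1}$. For $d=1$ we then have exactly $R_{i,i+1}=2e_ie_{i+1}$.

For a given $d$, an irregular station belongs to at most $d+1$ of these intervals, and a switch to at most $d$. As $\rho=10^{-6}$, expression (15) is at least

$$\Big(\frac89-4\sum_{d\ge1}(d+1)(256\rho)^d\Big)\alpha+\Big(4\rho-4\sum_{d\ge2}d(16\rho)^d\Big)\beta\ \ge\ \frac\alpha2+\rho\beta. \tag{16}$$

For an unknown $x$, consider the $2^{s(x)}$ machines that run a link of $x$ immediately before its window. Call such a machine *good for $x$* if the window contains no irregular station and no switch. Let $F_x$ be the number of those that are not good.

Charge each of these $F_x$ machines to its first irregular station in the window or, if there is none, to a switch in the window. By (12) and (14), the corresponding term of $\alpha$ or $\beta$ is $\Omega(2^{-s(x)/2})$. The term determines $x$, so no term is charged twice. Thus (16) gives

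$$H-H^*=\Omega\Big(\sum_x2^{-s(x)/2}F_x\Big).$$

Assign to $x$ the number of its good machines that take on-items. For an equation $E$, the good machines of its unknowns take all but $\sum_{x\in E}F_x$ items of its pool. Hence $\mathrm{err}(E)\le\sum_{x\in E}F_x$. Each unknown occurs in at most $14$ equations, and its level exceeds theirs by at most one. The defect is therefore $O(H-H^*)$, and Lemma 5.1 completes the proof. □

**Theorem 5.5.** *There is a constant $c>0$ such that, unless P=NP, no polynomial time algorithm has performance guarantee $1+c/m$ on all instances of $\mathrm P\,||\sum w_jC_j$.*

*Proof.* The number $Z_1=Z_0+\eta^2H^*/2$ can be computed in polynomial time, by evaluating any one layered schedule. In a yes-instance, $Z^*\le Z_1$. In a no-instance, Lemmas 5.2–5.4 give $Z^*\ge Z_1+\Omega(T)$.

In a layered schedule, each job contributes $O(1)$ to the value. Hence $Z^*=O(mT)$. In a no-instance we therefore have $Z^*\ge Z_1+\Omega(Z^*/m)$, so $Z^*>(1+c/m)Z_1$ for a sufficiently small absolute constant $c>0$. An algorithm with performance guarantee $1+c/m$ would distinguish the two cases. □
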